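\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf A Short Proof of Consistency for\\ Censored Quantile Regression Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censored quantile regression forests estimate a conditional quantile of a survival time from an estimating equation with random forest weights. We give a short, self-contained proof of the consistency theorem of Li and Bradic. It rests on one inequality: each split removes, in expectation, a fixed fraction of the sum of the side lengths of the cell containing the test point. The only outside result needed is the Glivenko--Cantelli theorem. The original proof tacitly takes the weights to be independent of the responses given the covariates. We show separately that this assumption can be dropped when the leaf size grows faster than $\log\log n$, and that without it the theorem can fail for leaves of order $\log\log n$.
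\end{abstract}

\noindent{\it Keywords:} Random forest; Censored quantile regression; Consistency; Leaf diameter.

\section{Introduction}

In many studies the time to an event is observed only up to a censoring time, and a forest that ignores this estimates the quantiles of the wrong variable. \citet{LB19} correct the bias by keeping the forest weights and changing the estimating equation. Their main result, Theorem 3 of that paper, says that the resulting estimator is consistent at each test point.

Their proof transforms the responses to uniform variables and divides the error into two terms. One is bounded by Chebyshev's inequality, and the other is referred to Theorem 1 and Lemma 2 of \citet{M06}. A general theorem on estimating equations finishes the argument. The main difficulty lies in the borrowed step, which has to show that the leaf containing the test point shrinks. The splitting rule balances numbers of observations, whereas the conclusion concerns lengths.

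We handle this step with a linear recursion. Let $d_k$ be the sum of the side lengths of the cell at depth $k$ that contains the test point. There is a constant $c>0$ such that, for each fixed $k$,
\[
\E d_{k+1}\le(1-c)\,\E d_k+o(1)\qquad\text{as } n\to\infty.
\]
A cell of fixed depth holds a fixed fraction of the sample, so the Glivenko--Cantelli theorem is enough to pass from counts to lengths. Because $d_k$ adds up all the sides, we never count how often a variable is split. The proof thus needs neither a binomial tail bound nor concentration in small cells. It also dispenses with the uniform transformation and the general theorem on estimating equations.

The printed statement needs some care, because read literally it is false. Its proof uses three conventions that it does not list. The covariates lie in a cube, the censoring estimator is regular enough for pointwise convergence to be uniform, and the splits do not use the responses being averaged. We prove the theorem in that setting, with no further restriction on the leaf size, the density or the number of trees, and we show that none of the three conventions can simply be deleted. We also remove the third whenever the leaf size grows faster than $\log\log n$.

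\subsection{Related Work}

The closest arguments are those of \citet{M06} and \citet{WA18}. Meinshausen counts the splits on each variable. He then bounds the fraction of \emph{all} observations whose coordinate lies in the corresponding side of the leaf. Balanced splitting, however, constrains only the observations inside the node. The elementary treatment of \citet[Definition 2.15 and Corollary 2.18]{BL26} imposes that marginal bound as a separate hypothesis, which we do not need. For uniform covariates, Wager and Athey combine a Chernoff bound on the split counts with the concentration theory of \citet{WW15}. \citet{BPS26} study random-split trees within a Vapnik--Chervonenkis framework. These last two approaches give rates, which we do not pursue.

Following expected side lengths down a tree and stopping at a fixed depth are established ideas for particular splitting rules; see \citet[Chapter 20]{DGL96}, \citet{DMF14} and \citet{S16}. \citet{BD26} use a recursion for the expected $L^1$ diameter of a $k$-d tree cell at a random query. We apply these ideas at a fixed point, with arbitrary balanced cuts. The other ingredients are classical. The bias--variance decomposition goes back to \citet{St77}, the grid argument is that of Glivenko and Cantelli, and our last inequality is a direct form of the usual argument for estimating equations \citep[Section 5.2]{vdV98}. The factorization \eqref{eq:factor} below is Li and Bradic's.

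\citet{EM22} point out that Meinshausen's proof treats data-dependent weights as constants. Splits that use the responses are covered by \citet{BPS26} for leaves much larger than $\log n$, and by \citet{SSL26}, who assume that the weights localize. Our $\log\log n$ result counts the potential nearest neighbors of \citet{LJ06}. The matching counterexample uses rectangles of equal area with a common corner, a device from the theory of differentiation of integrals; \citet{O07} connects that theory with trees.

\subsection{Organization}

Section \ref{sec:method} recalls the estimator. Section \ref{sec:cons} states the conditions and the consistency theorem, and Section \ref{sec:adapt} treats splits that use the responses. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix, where Section \ref{app:main} alone contains the whole consistency proof.

\section{Censored Quantile Regression Forest}\label{sec:method}

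Let $(X_i,T_i,C_i)$, $i=1,\dots,n$, be independent copies of $(X,T,C)$. Here $X\in\mathcal X\subset\mathbb R^p$ is a covariate, $T$ is the latent response and $C$ is the censoring variable. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\ind(T_i\le C_i)$. Fix $x\in\mathcal X$ and $\tau\in(0,1)$, and write
\[
F(q|x)=\PP(Y\le q\mid x),\qquad G(q|x)=\PP(C>q\mid x).
\]

\subsection{Random forest weights}

A \emph{box} is a product of $p$ intervals. We write $\ell_j(A)$ for the $j$-th side length of a box $A$, and $d(A)=\sum_j\ell_j(A)$ for its $L^1$ diameter.

A tree is grown from the sample and an independent random parameter $\theta$, by repeatedly cutting a box in two along one variable. Let $A_0\supset A_1\supset\cdots$ be the nodes containing $x$, from the root down to the leaf $R=R(\theta)$. Let $J_k$ be the variable along which $A_k$ is cut. A forest with identically distributed parameters $\theta_1,\dots,\theta_B$, where $B$ may depend on $n$, has weights
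\[
w(X_i,x)=\frac1B\sum_{t=1}^B\frac{\ind\{X_i\in R(\theta_t)\}}{\#\{j:X_j\in R(\theta_t)\}}.
\]

\subsection{Estimating equation}

Given an estimator $\hat G$ of $G$, Li and Bradic look for an approximate root of
\[
S_n(q)=(1-\tau)\hat G(q|x)-\sum_{i=1}^n w(X_i,x)\ind(Y_i>q).
\]
Its population version is $S(q)=(1-\tau)G(q|x)-\PP(Y>q\mid x)$. When $T$ and $C$ are conditionally independent, $\PP(Y>q\mid x)=G(q|x)\PP(T>q\mid x)$, and therefore
\begin{equation}\label{eq:factor}
S(q)=G(q|x)\bigl\{\PP(T\le q\mid x)-\tau\bigr\}.
\end{equation}

\section{Theoretical Developments}

\subsection{Consistency}\label{sec:cons}

The five conditions below correspond, in order, to those of \citet{LB19}.

\begin{condition}\label{c1}
The covariate has a density $f$ on $\mathcal X=A_0=[0,1]^p$ with $0<a\le f\le b<\infty$.
\end{condition}

The 2019 paper does not name the support. The cube is the setting of the lemma it borrows, and is explicit in the published version \citep{LB20}. Section \ref{sec:disc} considers other supports.

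\begin{condition}\label{c2}
Each leaf holds between $m$ and $M$ observations, where $m\to\infty$ and $M/n\to0$. There are constants $\gamma\in(0,1/2]$ and $\pi>0$ such that each child receives at least a fraction $\gamma$ of its parent's observations, and $\PP(J_k=j\mid A_k)\ge\pi$ for every $j$ whenever $A_k$ is split.
\end{condition}

This includes the usual meaning of node size $m$, namely $M=2m-1$. The bound on $J_k$ holds in particular if it holds conditionally on the sample and the earlier splits.

\begin{condition}\label{c3}
For some constant $L$, we have $|F(q|z)-F(q|z')|\le L\|z-z'\|_1$ for all $q\in\mathbb R$ and $z,z'\in\mathcal X$.
\end{condition}

\begin{condition}\label{c4}
Given $X=x$, the variables $T$ and $C$ are independent, and their distribution functions are strictly increasing.
\end{condition}

\begin{condition}\label{c5}
The function $\hat G(\cdot|x)$ is nonincreasing, and $\hat G(q|x)\overset{p}{\to}G(q|x)$ for each $q$. At the jumps of $G(\cdot|x)$, if there are any, the left limits also converge in probability.
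\end{condition}

All the estimators of $G$ considered by Li and Bradic are nonincreasing. The clause on jumps is empty in the setting of their proof, which takes $F(Y_i|X_i)$ to be uniform and hence the laws to be continuous. Pointwise convergence alone would not suffice, since $\hat G$ could be altered at the single point $q_0+1/n$, for any $q_0$, so as to make $S_n$ vanish there.

Finally, the original proof applies Chebyshev's inequality with the weights held fixed. We make the assumption behind that step explicit:
\begin{equation}\label{H}
\text{the leaf $R$ is determined by $\theta$ and $X_1,\dots,X_n$.}\tag{H}
\end{equation}
The parameter $\theta$ may contain a separate sample whose responses guide the splits.

We begin with the geometric fact, which does not use \eqref{H}.

\begin{lemma}\label{lem}
Under Conditions \ref{c1} and \ref{c2}, $\E\,d(R)\to0$ as $n\to\infty$.
\end{lemma}

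It yields uniform convergence of the estimating equation, and then the main result. These are Theorems 2 and 3 of \citet{LB19}.

\begin{theorem}\label{thm:unif}
Assume Conditions \ref{c1}--\ref{c5} and \eqref{H}. For every $r>0$,
\[
\Delta_n:=\sup_{q\in[-r,r]}|S_n(q)-S(q)|=o_p(1).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Assume Conditions \ref{c1}--\ref{c5} and \eqref{H}. Let $q^*$ be a root of $S$, choose $r>0$ with $q^*\in[-r,r]$, and let $q_n$ minimize $|S_n|$ over $[-r,r]$. Then
\[
\PP(T\le q^*\mid x)=\tau\qquad\text{and}\qquad q_n\overset{p}{\to}q^*.
\]
\end{theorem}

\subsection{Splits that use the responses}\label{sec:adapt}

Assumption \eqref{H} is absent from the printed theorem, and standard forests do not satisfy it. The next result determines how far it can be removed.

\begin{theorem}\label{thm:adapt}
{\rm(i)} If $p=1$ or $m/\log\log n\to\infty$, then Theorems \ref{thm:unif} and \ref{thm:main} hold without \eqref{H}.

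{\rm(ii)} For $p=2$ and any $\kappa>0$, there are a model and a one-tree forest satisfying Conditions \ref{c1}--\ref{c5}, with $m\ge\kappa\log\log n$ for large $n$ and $M=2m-1$, for which $q_n$ does not converge to $q^*$ in probability.
\end{theorem}

\section{Discussion}\label{sec:disc}

Let $\mu$ be the law of $X$. The proofs use the lower bound on $f$ only in the form $\mu(A)\ge a\vol(A)$ for boxes $A\subset A_0$ containing $x$. They therefore apply at interior points of any bounded support. Indeed, after rescaling the support into $A_0$, if it contains the cube of half-width $\rho$ around $x$, one replaces $a$ by $a\rho^p$. We do not treat unbounded supports, which are also outside the lemma used in the original proof.

At boundary points of a general support the theorem is false. Take $X$ uniform on $[0,\frac13]^2\cup[\frac23,1]^2$ and $x=(\frac13,\frac13)$. Whichever variable is drawn at the root, cut between $\frac13$ and the largest value observed in the lower square. With probability tending to one this cut is balanced with $\gamma=\frac13$. It leaves $x$ with observations from the upper square only, where $T$ can be given a different quantile.

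As in the original theorem, consistency of $\hat G$ is a hypothesis. The tree in Theorem \ref{thm:adapt}(ii) is built to fail, and it does not decide whether a particular rule such as balanced CART is consistent with leaves that small.

\begin{thebibliography}{99}\small

\bibitem[Bazzani and Dasgupta(2026)]{BD26}
Bazzani, M. and S. Dasgupta (2026). Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

\bibitem[Bettinger et al.(2026)]{BPS26}
Bettinger, J., F. Portier, and A. Saumard (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

\bibitem[Bladt and Lemvig(2026)]{BL26}
Bladt, M. and R. F. Lemvig (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

\bibitem[Denil et al.(2014)]{DMF14}
Denil, M., D. Matheson, and N. de Freitas (2014). Narrowing the gap: random forests in theory and in practice. In \emph{ICML}. arXiv:1310.1415.

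\bibitem[Devroye et al.(1996)]{DGL96}
Devroye, L., L. Gy\"orfi, and G. Lugosi (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2020)]{EM22}
Elie-Dit-Cosaque, K. and V. Maume-Deschamps (2020). Random forest estimation of conditional distribution functions and conditional quantiles. arXiv:2006.06998.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Li and Bradic(2019)]{LB19}
Li, A. H. and J. Bradic (2019). Censored quantile regression forests. arXiv:1902.03327.

\bibitem[Li and Bradic(2020)]{LB20}
Li, A. H. and J. Bradic (2020). Censored quantile regression forest. In \emph{AISTATS}. arXiv:2001.03458.

\bibitem[Lin and Jeon(2006)]{LJ06}
Lin, Y. and Y. Jeon (2006). Random forests and adaptive nearest neighbors. \emph{J. Amer. Statist. Assoc.} 101, 578--590.

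\bibitem[Meinshausen(2006)]{M06}
Meinshausen, N. (2006). Quantile regression forests. \emph{J. Mach. Learn. Res.} 7, 983--999.

\bibitem[Olshen(2007)]{O07}
Olshen, R. A. (2007). Tree-structured regression and the differentiation of integrals. \emph{Ann. Statist.} 35. arXiv:0708.0385.

\bibitem[Scornet(2016)]{S16}
Scornet, E. (2016). On the asymptotics of random forests. \emph{J. Multivariate Anal.} 146, 72--83.

\bibitem[Shi et al.(2026)]{SSL26}
Shi, D., B. E. Shepherd, and C. Li (2026). Wilcoxon random forests for robust distributional prediction. arXiv:2609.31931.

\bibitem[Stone(1977)]{St77}
Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5, 595--620.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wager and Athey(2018)]{WA18}
Wager, S. and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.

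\bibitem[Wager and Walther(2015)]{WW15}
Wager, S. and G. Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

\end{thebibliography}

\section{Appendix}

\subsection{The consistency proof}\label{app:main}

Let $\mu_n$ be the empirical law of $X_1,\dots,X_n$, and let $D_n=\sup_A|\mu_n(A)-\mu(A)|$, with the supremum over all boxes. The Glivenko--Cantelli theorem in $\mathbb R^p$ says that $D_n\to0$ almost surely \citep[Chapters 12--13]{DGL96}. Since $D_n\le1$, also $\E D_n\to0$.

\begin{proof}[Proof of Lemma \ref{lem}]
Fix $k$. Every node of depth at most $k$ has $\mu_n$-mass at least $\gamma^k$, so none of them is a leaf once $M/n<\gamma^k$. The box $A_k$ then contains two observations, and so has positive volume almost surely.

Let $A'=A_k\setminus A_{k+1}$ be the discarded child, and put $\eta=D_n/\mu_n(A_k)\le\gamma^{-k}D_n$. Since $\mu_n(A')\ge\gamma\mu_n(A_k)$,
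\[
\frac{\vol(A')}{\vol(A_k)}\ge\frac ab\cdot\frac{\mu(A')}{\mu(A_k)}\ge\frac ab\cdot\frac{\gamma-\eta}{1+\eta}\ge\frac{a\gamma}{b}-2\eta .
\]
The left side is the fraction of side $J_k$ that the cut removes. Hence
\[
d(A_k)-d(A_{k+1})\ge\frac{a\gamma}{b}\,\ell_{J_k}(A_k)-2\gamma^{-k}D_n .
\]
Condition \ref{c2} gives $\E\,\ell_{J_k}(A_k)\ge\pi\,\E\,d(A_k)$. With $c=\pi\gamma a/b$, we obtain
\[
\E\,d(A_{k+1})\le(1-c)\,\E\,d(A_k)+o(1).
\]
As $d(A_0)=p$ and $R\subset A_k$, induction gives $\limsup_n\E\,d(R)\le p(1-c)^k$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Put $F_n(q)=\sum_iw(X_i,x)\ind(Y_i\le q)$, so that
\[
S_n-S=(1-\tau)\{\hat G(\cdot|x)-G(\cdot|x)\}+\{F_n-F(\cdot|x)\}.
\]
Fix $q$, and let $\bar\xi$ be the average of $\xi_i=\ind(Y_i\le q)-F(q|X_i)$ over the observations in $R$. The forest is an average of identically distributed trees, so Condition \ref{c3} gives
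\begin{equation}\label{eq:bv}
\E|F_n(q)-F(q|x)|\le\E|\bar\xi|+L\,\E\,d(R).
\end{equation}
By \eqref{H}, given $\theta$ and the covariates, $\bar\xi$ is an average of at least $m$ independent centered variables bounded by one. Thus $\E\bar\xi^2\le1/m$, and \eqref{eq:bv} tends to zero by Lemma \ref{lem}. The same argument with $\ind(Y_i<q)$ gives $F_n(q-)\overset{p}{\to}F(q-|x)$, because Condition \ref{c3} passes to left limits.

Now let $(H_n,H)$ be either $(F_n,F(\cdot|x))$ or $(1-\hat G(\cdot|x),1-G(\cdot|x))$. Given $\varepsilon>0$, choose a finite grid $-r=t_0<\dots<t_N=r$ with $H(t_i-)-H(t_{i-1})\le\varepsilon$. By monotonicity, and by the preceding paragraph or Condition \ref{c5}, all $q\in[t_{i-1},t_i)$ satisfy
\[
H(t_{i-1})-o_p(1)\le H_n(t_{i-1})\le H_n(q)\le H_n(t_i-)\le H(t_i-)+o_p(1).
\]
(If $H$ is continuous at $t_i$, the last step uses $H_n(t_i-)\le H_n(t_i)$.) Together with convergence at $r$, this gives $\sup_{[-r,r]}|H_n-H|\le\varepsilon+o_p(1)$ for every $\varepsilon>0$.
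\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Condition \ref{c4}, $G(q|x)\ge G(r|x)>0$ on $[-r,r]$. So \eqref{eq:factor} gives $\PP(T\le q^*\mid x)=\tau$, and
\[
G(r|x)\,\bigl|F_T(q_n)-F_T(q^*)\bigr|\le|S(q_n)|\le|S_n(q_n)|+\Delta_n\le|S_n(q^*)|+\Delta_n\le2\Delta_n,
\]
where $F_T(q)=\PP(T\le q\mid x)$. Since $\Delta_n=o_p(1)$ and $F_T$ is strictly increasing, $q_n\overset{p}{\to}q^*$.
\end{proof}

\subsection{Removing assumption (H)}

\begin{proof}[Proof of Theorem \ref{thm:adapt}(i)]
Assumption \eqref{H} served only to show that $\E|\bar\xi|\to0$, for each of the two versions of $\xi_i$. As $|\bar\xi|\le1$, it suffices to prove $\PP(|\bar\xi|>\varepsilon)\to0$ for each $\varepsilon>0$.

Let $Q_i$ be the smallest box containing $x$ and $X_i$. Let $Z_k$ count the indices $i$ for which $Q_i$ holds at most $k$ observations. If a box contains $x$ and exactly $k$ observations, then $Z_k$ counts each of them. The set of these $k$ observations is determined by its $2p$ coordinatewise extreme members, so there are at most $Z_k^{2p}$ such sets.

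By the inequality of \citet{H63}, an average of $k$ independent centered variables, each confined to an interval of length one, exceeds $\varepsilon$ in absolute value with probability at most $2e^{-2k\varepsilon^2}$. Apply it given the covariates, and use $\min(1,u)\le u^{1/(2p)}$:
\begin{equation}\label{eq:union}
\PP(|\bar\xi|>\varepsilon)\le\sum_{k\ge m}\E\min\bigl\{1,\,2Z_k^{2p}e^{-2k\varepsilon^2}\bigr\}\le2\sum_{k\ge m}e^{-k\varepsilon^2/p}\,\E Z_k .
\end{equation}
If $p=1$, then $Z_k\le2k$ and the sum tends to zero.

In general, given $X_1$, the number $N_1$ of observations in $Q_1$ has the law of $1+\mathrm{Bin}(n-1,\mu(Q_1))$. Hence $\E(1/N_1\mid X_1)\le1/(n\mu(Q_1))$. For $0<s<1$, Markov's inequality and $\min(1,u)\le u^s$ give
\[
\PP(N_1\le k\mid X_1)\le\Bigl(\frac{k}{na\vol(Q_1)}\Bigr)^s .
\]
Take $s=1-1/\log n$ with $n\ge3$. Since $a\le1$,
\[
\E Z_k\le n^{1-s}\,\frac{kb}{a}\prod_{j=1}^p\int_0^1|t-x_j|^{-s}\,dt\le\frac{ekb}{a}(2\log n)^p .
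\]
So \eqref{eq:union} is $O\bigl((\log n)^pe^{-m\varepsilon^2/(2p)}\bigr)$, which tends to zero when $m/\log\log n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}(ii)]
Let $X$ be uniform on $[0,1]^2$ and let $x=(0,0)$. Let $T$ and $C$ be $\mathcal N(\beta,1)$, with $X,T,C$ independent and $\beta$ so large that $\PP(Y>1)\ge e^{-1/(20\kappa)}$. Take $\tau=\PP(T\le0)$, $r=1$ and $\hat G=G$, so that $q^*=0$. If all responses in $R$ exceed $1$, then $|S_n(q)|=1-(1-\tau)G(q|x)$ on $[-1,1]$, and so $q_n=-1$. We construct a tree for which this happens with probability at least $2/9-o(1)$.

For large $n$, choose the integer $K$ with $\nu=n2^{-K}\in[2\kappa\log\log n,\,4\kappa\log\log n)$, and set $m=\lfloor2\nu/3\rfloor$. Write $V_{s,t}=[0,2^{-s}]\times[0,2^{-t}]$ for integers $s,t\ge0$.

\emph{A target box.} The candidates are the boxes $V_{s,K-s}$ with $s\in[K/2,5K/8]$ a multiple of $\lceil\sqrt K\rceil$. Their number is of order $\sqrt{\log n}$. The expected number of observations lying in two candidates is at most $K\nu2^{-\sqrt K}\to0$.

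Call a candidate regular if every $V_{s,t}$ containing it has a sample count within $10\%$ of its mean. By Chebyshev's inequality, this fails with probability at most $\sum_{i\ge0}100(i+1)/(2^i\nu)=400/\nu$. Thus, with probability tending to one, no two candidates share an observation and at least half of them are regular.

Given such covariates, each regular candidate has all its responses above $1$ with probability at least $e^{-1.1\nu/(20\kappa)}\ge(\log n)^{-1/4}$, and these events are independent. With probability tending to one, at least one of them occurs. The first such candidate is the target $V^*=V_{s^*,t^*}$.

\emph{The tree.} Split a node exactly when it holds at least $2m$ observations. By default, choose the variable by a fair coin and cut at the sample median. The exception is a node $V_{s,t}$ that strictly contains the target. There, let $W=|(s-t)-(s^*-t^*)|$. With probability $0.9$ choose the variable whose halving lowers $W$, using a fair coin if $W=0$. Cut at the midpoint if the lower half contains $V^*$, and at the sample median otherwise.

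By regularity, a midpoint cut gives each child at least a third of the parent's observations, and at least $0.7\nu\ge m$ of them. So Condition \ref{c2} holds with $\gamma=1/3$, $\pi=0.1$ and $M=2m-1$, even conditionally on the sample and the earlier splits. The other conditions are immediate. Every $V_{s,t}\supsetneq V^*$ holds at least $1.8\nu\ge2m$ observations, whereas $V^*$ holds at most $1.1\nu<2m$.

\emph{Reaching the target.} Condition on a sample that has a target. Run the same coin rule for $K$ steps from $V_{0,0}$, always halving the chosen side, and let $W_k$ be the value of $W$ after $k$ steps. Then $W_0\le K/4$ and
\[
\E(3^{W_{k+1}}\mid W_k)\le0.6\cdot3^{W_k}+2.4,\qquad\text{so}\qquad\E\,3^{W_K}\le0.6^K3^{K/4}+6\le7 .
\]
Since $W_K$ is even, $\PP(W_K\ne0)\le7/9$. If $W_K=0$, the walk ends at $V^*$, so every box it visits contains $V^*$. The tree then follows the walk, and $R=V^*$. Therefore $\liminf_n\PP(q_n=-1)\ge2/9$.
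\end{proof}

\end{document}
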